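# THE EXACT LIMITS OF ERROR STABILITY FOR THE GRADIENT PROJECTION METHOD WITH NON-EUCLIDEAN PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solodov and Zavriev proved that gradient projection with diminishing stepsizes and errors in a Euclidean ball has a limit point whose stationarity residual lies in the same ball. We show that this property characterizes balls. For every other convex body of errors it fails, even on smooth strongly convex problems with condition number arbitrarily close to one. In dimension $n\ge3$ we determine all closed sets of residuals that the method is guaranteed to reach at some limit point. For errors bounded in any given norm, this gives the exact factor by which the residual can exceed the error level. The factor is $(1+\sqrt n)/2$ for coordinatewise errors, and no fixed symmetric positive definite preconditioner lowers it. When $n$ is a multiple of four, it remains optimal for smooth strongly convex objectives.

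**KEY WORDS.** gradient projection, bounded errors, lower bounds, limit cycles, flowers of convex bodies.

## 1 Introduction

Let $X\subset\mathbb R^n$, $n\ge2$, be compact and convex, and let $f$ be Lipschitz continuous and Clarke regular on a neighborhood of $X$. To the problem

$$\min_{x\in X}f(x) \tag{1.1}$$

we apply the perturbed gradient projection method

$$x^{i+1}=P_X\big(x^i-\eta_i(g_i+\delta_i)\big),\qquad g_i\in\partial f(x^i),\quad x^0\in X, \tag{1.2}$$

$$\eta_i>0,\qquad \eta_i\to0,\qquad \sum_i\eta_i=\infty. \tag{1.3}$$

The perturbations are described by a *convex body* $E\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. A ***trajectory*** is a sequence satisfying (1.2)–(1.3) with $d(\delta_i,E)\to0$.

For a closed set $S\subset\mathbb R^n$, put

$$X_{stat}(S)=\{x\in X\mid 0\in\partial f(x)+N_X(x)+S\}.$$

We call $S$ ***unavoidable*** if, for every problem (1.1), every trajectory has at least one limit point in $X_{stat}(S)$. This is a weak requirement, so its failure also excludes every stronger form of attraction.

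Theorem 3.1 of Solodov and Zavriev [12] implies that if $E$ is the Euclidean ball $\varepsilon B$, then $E$ itself is unavoidable. Thus the method does not amplify its errors. Error bounds often have another shape, however. If every partial derivative is known to within $\varepsilon$, then $E$ is a cube. Enclosing the cube in a ball guarantees only a residual with coordinates of size at most $\sqrt n\,\varepsilon$. We determine how much of such a loss is real.

The answer involves the sets

$$F_c=\{v\mid \min_{e\in E}\langle v-c,v-e\rangle\le0\},\qquad L_u=\{v\mid\min_{e\in E}\langle u,v-e\rangle\le0\}, \tag{1.4}$$

where $c\in\mathbb R^n$ and $u\ne0$. The ***flower*** $F_c$ is the union of the closed balls with diameters $[c,e]$, $e\in E$. The set $L_u$ is a supporting half-space of $E$. Our results are as follows.

1. For $n\ge3$, a closed set is unavoidable exactly when each component of its complement misses one of the sets (1.4) (Theorem 3.1).

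2. If $n\ge3$ and $E$ is the unit ball of a norm $\|\cdot\|$, then $\lambda E$ is unavoidable exactly when $\lambda\ge A$ (Corollary 3.1). Here
$$A=\max_{\langle u,u\rangle=1}\|u\|\,\|u\|_* \tag{1.5}$$
and $\|\cdot\|_*$ is the dual norm. The same constant determines the error tolerance of convex weakly sharp problems (Theorem 4.2).

3. The body $E$ is itself unavoidable only if it is a Euclidean ball. For every other body there is a counterexample whose Hessian is uniformly as close to the identity as we wish (Theorem 4.1).

4. For the cube, $A=(1+\sqrt n)/2$. If $4$ divides $n$, this factor cannot be lowered even for smooth strongly convex functions (Theorem 5.1).

The closest earlier work is [12]. Persistent errors were later studied for convex functions in [10], for smooth and analytic functions in [1, 15], and for semialgebraic functions in [4]. Complexity lower bounds for biased oracles appear in [11]. These papers measure errors in the Euclidean norm, so they treat other shapes only through an enclosing ball. We know of no earlier determination of the effect of the shape.

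Several of our tools come from elsewhere. Flowers are studied in convex geometry in [9]. The alternative between a Lyapunov function and a cycle is in the spirit of Sullivan [14], and closing a curve by reweighting its velocities is the basic device of convex integration [7]. Cycles serve as counterexamples for first-order methods in [6]. The auxiliary curve of Section 4 is a tanvolute in the sense of [2].

Section 2 gives one criterion for unavoidability and one for its failure. Section 3 shows that for $n\ge3$ one of them always applies. Convex problems are treated in Section 4 and coordinatewise errors in Section 5. Section 6 lists what remains open.

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The Euclidean projection onto $C$ is $P_C$, and the Euclidean distance to $C$ is $d(\cdot,C)$. The Clarke subdifferential is $\partial f$, and $N_X$ is the normal cone.

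## 2 Tilted Lyapunov Functions and Cycles

In [12] the objective serves as a pseudo-Lyapunov function. We use the objective plus a linear function, or a linear function alone. Set

$$R(x)=-\partial f(x)-N_X(x),$$

so that $x\in X_{stat}(S)$ means $R(x)\cap S\ne\emptyset$. The first lemma is standard (compare [3, 5]).

**Lemma 2.1** *The set $\Omega$ of limit points of a trajectory is compact and connected. Every point of $\Omega$ is the initial point of a Lipschitz curve $x:[0,1]\to\Omega$ with the following property. For almost every $t$ there are $v\in R(x(t))$ and $e\in E$ such that*

$$\dot x(t)=v-e,\qquad \tfrac{d}{dt}f(x(t))=-\langle v,v-e\rangle. \tag{2.1}$$

**Proof.** We can write $x^{i+1}=x^i-\eta_i(g_i+\delta_i+y_i)$ with $y_i\in N_X(x^{i+1})$ and $|y_i|\le|g_i+\delta_i|\le M$, for some constant $M$. Hence $|x^{i+1}-x^i|\to0$, which gives the first assertion.

Interpolate the iterates linearly at the times $t_i=\sum_{k<i}\eta_k$. Shift the time origin along a subsequence of iterates converging to the given point. By the Arzelà–Ascoli theorem, a further subsequence of the shifted curves converges uniformly on $[0,1]$ to a Lipschitz curve in $\Omega$, and the derivatives converge weakly in $L^2$. The map

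$$x\mapsto-\partial f(x)-(N_X(x)\cap MB)-E$$

is upper semicontinuous with compact convex values. Mazur's lemma therefore gives the first relation in (2.1).

Let $t\in(0,1)$ be a point where $x$ and $f\circ x$ are differentiable. Regularity, applied in the directions $\pm\dot x(t)$, gives $(f\circ x)'(t)=\langle g,\dot x(t)\rangle$ for all $g\in\partial f(x(t))$. The curve stays in $X$ on both sides of $t$, so $\dot x(t)$ is orthogonal to $N_X(x(t))$. The second relation follows. ∎

**Lemma 2.2** *Let $S$ be closed. If each connected component of $\mathbb R^n\setminus S$ is disjoint from some $F_c$ or some $L_u$, then $S$ is unavoidable.*

**Proof.** Suppose that $R(x)\cap S=\emptyset$ for all $x\in\Omega$. The convex set $R(x)$ then lies in one component $U(x)$ of the complement of $S$. This component is open and $\partial f$ is upper semicontinuous, so $U(x)$ is locally constant on $\Omega$. By connectedness it is a fixed component $U$.

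If $U\cap F_c=\emptyset$, let $V=f+\langle c,\cdot\rangle$. If instead $U\cap L_u=\emptyset$, let $V=-\langle u,\cdot\rangle$. Along a curve from Lemma 2.1, the derivative of $V$ is $-\langle v-c,v-e\rangle$ or $-\langle u,v-e\rangle$, respectively. It is thus negative almost everywhere. Starting the curve at a minimizer of $V$ on $\Omega$ gives a contradiction. ∎

For the opposite direction, let $f\in C^1(\mathbb R^n)$. A ***cycle*** of $f$ is a periodic Lipschitz curve $x(t)$, possibly constant, such that

$$e(t):=-\nabla f(x(t))-\dot x(t)$$

lies, for almost every $t$, in a fixed compact subset of $\operatorname{int}E$. The cycle ***avoids*** a closed set $S$ if $-\nabla f(x(t))\notin S$ for all $t$. Both properties persist when $\nabla f$ is changed by a sufficiently small amount along the curve.

**Lemma 2.3** *Let $f$ have a cycle that avoids $S$ and lies in $\operatorname{int}X$. For any stepsizes satisfying (1.3), there is a trajectory with no limit point in $X_{stat}(S)$. Its errors belong to $E$ for all large $i$, and for all $i$ if $\sup_i\eta_i$ is small enough.*

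**Proof.** Take $x^i=x(t_i)$ with $t_i=\sum_{k<i}\eta_k$. Then (1.2) holds with

$$\delta_i=\frac1{\eta_i}\int_{t_i}^{t_{i+1}}e(t)\,dt+\frac1{\eta_i}\int_{t_i}^{t_{i+1}}\big(\nabla f(x(t))-\nabla f(x^i)\big)\,dt.$$

The first term lies in a fixed compact convex subset of $\operatorname{int}E$. The second is uniformly small when $\eta_i$ is small. All limit points lie on the cycle, where $N_X=\{0\}$. ∎

## 3 Attraction Properties of Gradient Projection with Errors in a Convex Body

The next theorem shows that the Lyapunov functions of Lemma 2.2 already yield every unavoidable set.

**Theorem 3.1** *Let $n\ge3$, let $E$ be a convex body, and let $S$ be closed. Then $S$ is unavoidable if and only if each connected component of $\mathbb R^n\setminus S$ is disjoint from some $F_c$ or some $L_u$. If the condition fails, some polynomial has a cycle that avoids $S$.*

*In particular, a compact set with connected complement is unavoidable if and only if it contains a flower.*

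**Proof.** Sufficiency is Lemma 2.2. Let $U$ be a component of the complement that meets every $F_c$ and every $L_u$. By Lemma 2.3, it is enough to construct a polynomial with a cycle along which $-\nabla f\in U$.

If $U$ meets $E$, it contains some $e\in\operatorname{int}E$, and a constant curve is such a cycle for $f=-\langle e,\cdot\rangle$. Assume from now on that $U\cap E=\emptyset$.

*Step 1: separation.* Define

$$\Phi(v,e)=\big(v-e,\ \langle v,v-e\rangle\big)\in\mathbb R^{n+1}.$$

We claim that the convex cone generated by $\Phi(U\times\operatorname{int}E)$ is all of $\mathbb R^{n+1}$. Otherwise there is $(u,a)\ne0$ with

$$\langle av+u,\ v-e\rangle\ge0\qquad\forall v\in U,\ e\in E.$$

If $a=0$, the open set $U$ misses $L_u$.

If $a>0$, put $c=-u/a$. Then $U$ misses the interior of each ball with diameter $[c,e]$, $e\ne c$, and hence misses the closed ball. Since it also misses $E$, it misses $F_c$.

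If $a<0$, put $c=-u/a$ and $e_0=P_E(c)$. Then $U$ lies in the interior of the ball with diameter $[c,e_0]$. So $c\ne e_0$, and $\langle c-e_0,v-e_0\rangle>0$ on $U$. Since $\langle c-e_0,e-e_0\rangle\le0$ on $E$, the set $U$ misses $L_{c-e_0}$.

Each case contradicts the choice of $U$, which proves the claim.

*Step 2: closing a curve.* Choose finitely many points of $U\times\operatorname{int}E$ whose images generate $\mathbb R^{n+1}$ as a convex cone. This product is open and connected, so it contains a smooth loop $(v(s),e(s))$, $s\in\mathbb R/\mathbb Z$, through all the chosen points.

The integrals $\oint w(s)\Phi(v(s),e(s))\,ds$, with $w$ smooth, periodic and positive, form a convex cone. Its closure contains every $\Phi(v(s),e(s))$ and is therefore $\mathbb R^{n+1}$. A dense convex subset of $\mathbb R^{n+1}$ is the whole space, so the integral vanishes for some $w$. Consequently

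$$x_0(s)=\int_0^s w\,(v-e)$$

is a smooth closed curve with $x_0'\ne0$ and $\oint\langle v,x_0'\rangle\,ds=0$.

*Step 3: removing self-intersections.* For $n\ge3$, smooth embeddings of the circle are $C^1$-dense among its smooth maps into $\mathbb R^n$ [8, Chapter 2]. Take an embedding $x$ close to $x_0$ and put

$$\kappa=-\frac{\oint\langle e,x'\rangle\,ds}{\oint|x'|^2w^{-1}\,ds},\qquad \tilde v=e+\frac{\kappa x'}{w}.$$

Then $\oint\langle\tilde v,x'\rangle\,ds=0$. For $x=x_0$ these formulas give $\kappa=1$ and $\tilde v=v$. Hence, if $x$ is close enough to $x_0$, we have $\kappa>0$ and $\tilde v(s)\in U$ for all $s$.

*Step 4: the objective.* The function $\varphi(s)=-\int_0^s\langle\tilde v,x'\rangle$ is periodic. For $y$ in a tubular neighborhood of the curve, let $s(y)$ be the parameter of the nearest point, and set

$$f(y)=\varphi(s(y))-\big\langle\tilde v(s(y)),\ y-x(s(y))\big\rangle.$$

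Extend $f$ to $\mathbb R^n$ with a smooth cutoff. On the curve,

$$\nabla f=(\varphi'+\langle\tilde v,x'\rangle)\nabla s-\tilde v=-\tilde v.$$

Introduce time by $\dot s=\kappa/w(s)$. Then $-\nabla f(x)-\dot x=e$, so we have a cycle with $-\nabla f\in U$. Finally, replace $f$ by a polynomial that is sufficiently $C^1$-close to it on a ball containing the curve.

The last assertion follows because a compact set contains no half-space. ∎

**Corollary 3.1** *Let $n\ge3$, let $E$ be the unit ball of a norm $\|\cdot\|$, and let $\lambda>0$. Then $\lambda E$ is unavoidable if and only if $\lambda\ge A$. Moreover,*

$$A=\tfrac12\max\{\langle y,e\rangle+|y||e|\ \mid\ \|y\|_*\le1,\ \|e\|\le1\}. \tag{3.1}$$

**Proof.** By Theorem 3.1, $\lambda E$ is unavoidable exactly when it contains some $F_c$. In that case it also contains $F_{-c}=-F_c$. The Minkowski average of the balls with diameters $[c,e]$ and $[-c,e]$ has center $e/2$ and radius $(|e-c|+|e+c|)/4\ge|e|/2$. By convexity, $\lambda E$ therefore contains $F_0$.

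Now $F_0=\{v\mid |v|^2\le\|v\|_*\}$. Its farthest point in a direction $u$, $|u|=1$, is $\|u\|_*u$. So $F_0\subset\lambda E$ if and only if $\lambda\ge A$.

To obtain (3.1), write $\|u\|\|u\|_*=\max_{y,e}\langle y,u\rangle\langle e,u\rangle$. The largest eigenvalue of $(ye^T+ey^T)/2$ is $(\langle y,e\rangle+|y||e|)/2$. ∎

**Remark 3.1.** In Theorem 3.1 the errors can be a fixed smooth function of the iterate, and the failure then occurs on an open set of starting points. Let $\Gamma\subset\operatorname{int}X$ be the cycle, $\xi$ its velocity field, and $\pi$ the nearest-point map onto $\Gamma$. On a thin tube around $\Gamma$, the function

$$\delta(y)=-\nabla f(y)-\xi(\pi y)+y-\pi y$$

has values in $E$. One step sends $y$ to $\pi y+\eta\xi(\pi y)+(1-\eta)(y-\pi y)$. Thus

$$d(x^{i+1},\Gamma)\le(1-\eta_i)\,d(x^i,\Gamma)+C\eta_i^2.$$

If $\sup_i\eta_i$ is small, every trajectory that starts in the tube stays there and converges to $\Gamma$.

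## 4 Well-Conditioned and Weakly Sharp Problems

For $f(x)=|x|^2/2$, with the constraint inactive, the residuals $v^i=-x^i$ satisfy $v^{i+1}=(1-\eta_i)v^i+\eta_i\delta_i$. They converge to $E$, whatever its shape. Unless $E$ is a ball, an arbitrarily small change of the Hessian can destroy this behavior.

We use Whitney's extension theorem in the following form [13, Chapter VI]. Let $\Gamma\subset\mathbb R^2$ be compact, and let $\psi:\Gamma\to\mathbb R$ and $z:\Gamma\to\mathbb R^2$ be bounded by $M$. Suppose that for all $a,b\in\Gamma$,

$$|z(b)-z(a)|\le M|b-a|,\qquad|\psi(b)-\psi(a)-\langle z(a),b-a\rangle|\le M|b-a|^2. \tag{4.1}$$

Then $\psi$ has a $C^1$ extension to $\mathbb R^2$ whose gradient equals $z$ on $\Gamma$ and is $C_0M$-Lipschitz, where $C_0$ is an absolute constant.

**Theorem 4.1** *Let $n\ge2$, and let $E$ be a convex body that is not a Euclidean ball. For every $\omega\in(0,1)$ there is $f\in C^\infty(\mathbb R^n)$ with*

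$$(1-\omega)I\preceq\nabla^2f\preceq(1+\omega)I$$

*that has a cycle avoiding $E$.*

**Proof.** We build a curve of residuals just outside $E$ whose tangent narrowly misses $E$. A small inward correction makes the motion admissible. Because $E$ is not a ball, a small tangential correction can then restore the closing conditions.

*Step 1: reduction to the plane.* Some plane meeting $\operatorname{int}E$ cuts $E$ in a set that is not a disc. Suppose otherwise, and let $[a,b]$ be a longest chord. A plane through $a$, $b$ and an interior point cuts $E$ in a disc, which must have diameter $[a,b]$. The midpoint of the chord is therefore interior to $E$. Then every plane through $a$ and $b$ cuts $E$ in the disc with diameter $[a,b]$, and $E$ is a ball.

Translating $E$ amounts to adding a linear function to $f$. We may thus assume that the chosen plane passes through $0\in\operatorname{int}E$. A counterexample in this plane extends to $\mathbb R^n$ by adding half the squared distance to the plane.

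So let $n=2$ and $r_0B\subset E\subset r_1B$, with $r_0>0$. Below, $\alpha>0$ is small, and $C$ denotes constants that depend only on $E$.

*Step 2: a curve outside $E$.* Let $\nu(\theta)=(\cos\theta,\sin\theta)$, $\tau=\nu'$ and $h(\theta)=\max_{e\in E}\langle e,\nu(\theta)\rangle$. The unique periodic solution of

$$H(\theta)\cos\alpha+H'(\theta)\sin\alpha=h(\theta+\alpha) \tag{4.2}$$

is

$$H(\theta)=\frac1{\sin\alpha}\int_0^\infty \exp(-t\cot\alpha)\,h(\theta+\alpha-t)\,dt.$$

This is a positive combination of support functions, so it is the support function of a convex body $E_\alpha$. Its derivative is Lipschitz. As $\alpha\to0$, we have $H\to h$ uniformly, so we may assume $E_\alpha\subset2r_1B$.

By (4.2), the integral operator fixes each function $\langle e,\nu(\cdot)\rangle$. For $e\in E$ this function is at most $h$ and is not identically equal to it. Hence $H>h$ everywhere. The boundary of $E_\alpha$,

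$$v(\theta)=H(\theta)\nu(\theta)+H'(\theta)\tau(\theta),$$

is therefore disjoint from $E$.

Let $e_\theta\in E$ maximize $\langle\cdot,\nu(\theta+\alpha)\rangle$. Equation (4.2) says that $e_\theta-v(\theta)=\ell\,\tau(\theta+\alpha)$ for some scalar $\ell$. Taking the inner product with $\nu(\theta)$ gives

$$\ell\sin\alpha\ge H(\theta)-h(\theta)>0.$$

Differentiating (4.2) gives $H+H''=\ell/\sin\alpha$ almost everywhere. Since $dv/d\theta=(H+H'')\tau$, the curve is $C^1$ in its arclength $s$, with unit tangent $\tau$.

Write $-v/|v|=\tau(\theta+\beta_1)$ with $0<\beta_1<\pi$. Then $\sin\beta_1=H/|v|\ge r_0/(2r_1)$, so $\beta_1\ge\beta_0:=\arcsin(r_0/(2r_1))$. A ray from $v$ whose direction is strictly between $\tau(\theta+\alpha)$ and $\tau(\theta+\beta_1)$ crosses the open segment from $e_\theta$ to $0$. Consequently,

$$\text{for }\alpha<\beta<\beta_0,\text{ the ray from }v(\theta)\text{ in direction }\tau(\theta+\beta)\text{ meets }\operatorname{int}E. \tag{4.3}$$

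Because $r_0B\subset E_\alpha\subset2r_1B$, radial projection is a bi-Lipschitz map of the curve onto the unit circle, uniformly in $\alpha$. Thus the curve has length at most $C$, and

$$|s-s'|\le C|v(s)-v(s')|, \tag{4.4}$$

where $|s-s'|$ is the length of the shorter arc.

*Step 3: using that $E$ is not a disc.* Let $c$ minimize $\oint\langle v-c,\tau\rangle^2ds$, and let $J$ be the minimum. Comparison with $c=0$ gives $J\le C$.

The function $\langle v-c,\tau\rangle$ is the arclength derivative of $|v-c|^2/2$. So the oscillation of $|v-c|^2$ on the curve is at most $C\sqrt J$. The oscillation of $\langle c,v\rangle$ is at least $2r_0|c|$, and $|v|\le2r_1$. It follows that $|c|\le C$.

If $J\to0$ along a sequence $\alpha\to0$, a subsequence of the centers $c$ converges, and $\partial E$ lies on a circle about the limit. This is excluded. Hence $J\ge1/C$ for all small $\alpha$.

Define

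$$\phi=\frac{2\oint\langle v,\nu\rangle\,ds}{J}\,\langle v-c,\tau\rangle.$$

Then $|\phi|\le C$. The optimality of $c$ gives

$$\oint\phi\tau\,ds=0,\qquad \oint\phi\langle v,\tau\rangle\,ds=2\oint\langle v,\nu\rangle\,ds.$$

Also $\oint\nu\,ds=0$. Therefore

$$z(s)=\alpha\int_0^s(\phi\tau-2\nu)$$

is periodic and satisfies

$$|z|+|z'|\le C\alpha,\qquad\oint\langle v,z'\rangle\,ds=0. \tag{4.5}$$

*Step 4: the motion.* Put $x(s)=-v(s)-z(s)$. Then

$$-x'=(1+\alpha\phi)\tau-2\alpha\nu$$

is a positive multiple of $\tau(\theta+\beta)$, where $\tan\beta=2\alpha/(1+\alpha\phi)$. For small $\alpha$ we have $\alpha<\beta<\beta_0$.

By (4.3), for each $s$ the numbers $\sigma>0$ with $v-\sigma x'\in\operatorname{int}E$ form a nonempty open interval. A partition of unity gives a continuous periodic choice $\sigma(s)$. Introduce time by $\dot s=\sigma(s)$. Then $v-\dot x$ stays in a compact subset of $\operatorname{int}E$.

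*Step 5: the objective.* By (4.4) and (4.5), $|s-s'|\le C|x(s)-x(s')|$ for small $\alpha$. In particular, $x$ is a simple closed curve. Integration by parts gives $\oint\langle z,x'\rangle\,ds=\oint\langle v,z'\rangle\,ds=0$. So

$$\psi(x(s))=\int_0^s\langle z,x'\rangle$$

is well defined. Integrating along the shorter arc, we get

$$\big|\psi(x(s'))-\psi(x(s))-\langle z(s),x(s')-x(s)\rangle\big|=\Big|\int_s^{s'}\langle z-z(s),x'\rangle\Big|\le C\alpha|s-s'|^2.$$

Thus the hypotheses of the extension theorem hold with $M=C\alpha$. Extend $\psi$, and let $f=|\cdot|^2/2+\psi$. On the curve, $-\nabla f(x)=-x-z=v$. By Step 4 the curve is a cycle, and by Step 2 it avoids $E$.

For small $\alpha$, the map $\nabla\psi$ is $\omega$-Lipschitz. Mollifying $\psi$ on a sufficiently small scale preserves this bound, the cycle and the avoidance. ∎

**Corollary 4.1** *For a convex body $E$, the following are equivalent: (i) $E$ is a Euclidean ball; (ii) $E$ is unavoidable; (iii) some unavoidable set is contained in all the others.*

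**Proof.** A ball with center $c$ equals its flower $F_c$. So Lemmas 2.2, 2.3 and Theorem 4.1 give the equivalence of (i) and (ii).

Constant cycles show that every unavoidable set contains $E$. All the sets $L_u$ are unavoidable, and their intersection is $E$. Hence (ii) and (iii) are equivalent. ∎

We turn to weak sharp minima. By [12, Theorem 4.1], Euclidean errors below the sharpness parameter do not prevent convergence to the optimal set $X_{opt}$ of a convex problem. For errors measured in $\|\cdot\|$, the corresponding sharpness condition is

$$f(x)-\min_Xf\ \ge\ \rho\min_{y\in X_{opt}}\|x-y\|_*\qquad\forall x\in X. \tag{4.6}$$

**Theorem 4.2** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, and let $\rho>0$. If $f$ is convex, (4.6) holds and $\limsup_i\|\delta_i\|<\rho/A$, then every sequence (1.2)–(1.3) satisfies $d(x^i,X_{opt})\to0$.*

*For every $\varepsilon>\rho/A$, this conclusion fails for some convex problem satisfying (4.6), some stepsizes satisfying (1.3), and some errors with $\|\delta_i\|\le\varepsilon$.*

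**Proof.** Let $u=x^i-P_{X_{opt}}(x^i)$ and $D_i=|u|$. For $y\in X_{opt}$ we have

$$|u|^2\le\langle u,x^i-y\rangle\le\|u\|\,\|x^i-y\|_*.$$

Convexity, (4.6) and (1.5) now give $\langle g_i,u\rangle\ge(\rho/A)\|u\|_*$. Hence there are $c,C>0$ such that, for large $i$,

$$D_{i+1}^2\le D_i^2-c\eta_iD_i+C\eta_i^2.$$

Fix $b>0$. For large $i$, the quantity $D_i^2$ falls by at least $cb\eta_i/2$ whenever $D_i\ge b$. Since $\sum\eta_i=\infty$ and $D_{i+1}-D_i\to0$, we get $\limsup D_i\le b$. This proves the first assertion.

For the second, let $u$ attain the maximum in (1.5). Choose $e$ and $y$ with $\|e\|=\|y\|_*=1$, $\langle e,u\rangle=\|u\|_*$ and $\langle y,u\rangle=\|u\|$. Put $g=\rho u/\|u\|$ and

$$f(x)=|\langle g,x\rangle|,\qquad X=\{x_0+ty\mid x_0\perp u,\ |x_0|\le M,\ |t|\le M\},$$

with $M$ large. Since $f(x_0+ty)=\rho|t|$, condition (4.6) holds.

The vector $a=\varepsilon e-g$ has $\langle u,a\rangle=(\varepsilon A-\rho)/\|u\|>0$. Let $a_0=a-\langle u,a\rangle u$, and run repeatedly around the polygon

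$$0\to a\to a_0\to a_0-a\to0.$$

On its four sides use the subgradients $g,g,-g,-g$ and the errors $-\varepsilon e,0,\varepsilon e,0$. On the $k$-th round, divide each side into $k$ equal steps. Then (1.2)–(1.3) hold, and the nonoptimal point $a$ is visited infinitely often. ∎

## 5 Gradient Projection With Coordinatewise Noise

Let $E$ be the unit ball of $\ell_p$, $1\le p\le\infty$, and let $1/p+1/q=1$. Formula (3.1) gives

$$A\le\tfrac12\big(1+n^{|1/2-1/p|}\big). \tag{5.1}$$

For $p=1$ and $p=\infty$, a coordinate vector and a sign vector give equality. In these cases $A=(1+\sqrt n)/2$.

The polynomials of Theorem 3.1 need not be convex, and Theorem 4.1 gives no lower bound on the size of the loss. The next theorem shows that the full loss can occur for strongly convex functions.

**Theorem 5.1** *Let $n$ be a multiple of $4$, let $E$ be the unit ball of $\ell_p$, and let*

$$0<\lambda<\lambda_{p,n}:=\tfrac12\,n^{|1/2-1/p|}\big(1+n^{-1/2}\big).$$

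*Some strongly convex $f\in C^\infty(\mathbb R^n)$ with Lipschitz gradient has a cycle avoiding $\lambda E$. Moreover, $A-\tfrac12<\lambda_{p,n}$ for every $p$, and $\lambda_{p,n}=A$ for $p=1$ and $p=\infty$.*

**Proof.** The comparisons with $A$ follow from (5.1) and its equality cases. It remains to construct the cycle.

*Step 1: six vectors.* Form $h_1,h_2,h_3\in\mathbb R^n$ by repeating each of the patterns

$$(1,1,-1,1),\qquad(1,1,1,-1),\qquad(-1,1,1,1)$$

$n/4$ times. For $j=1,2,3$, let $k_j$ be $\sqrt n$ times the $j$-th coordinate vector, and let $w_j=(h_j+k_j)/2$. Extend the three families by $h_{j+3}=-h_j$, $k_{j+3}=-k_j$ and $w_{j+3}=-w_j$. Let $W$ be the span of the $w_j$.

The vectors $h_1,h_2,h_3$ are orthogonal, and their first three coordinates form a symmetric matrix. Hence $\langle h_i+k_i,h_j-k_j\rangle=0$ for all $i,j$, so

$$P_Wh_j=P_Wk_j=w_j. \tag{5.2}$$

With $m=(n+\sqrt n)/2$ and $\gamma=1/(1+\sqrt n)$, direct computation gives

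$$|w_j|^2=m,\qquad\langle w_j,w_{j+1}\rangle=\gamma m,\qquad\langle w_j,w_{j+2}\rangle=-\gamma m.$$

Let $a_j=h_j$ if $p\ge2$, and $a_j=k_j$ otherwise. Then $\|a_j\|_p=b_p:=\min\{n^{1/p},\sqrt n\}$. Note that $m/(b_pb_q)=\lambda_{p,n}$.

*Step 2: a convex function.* Define

$$K=\{g\in W\mid\langle w_j,g\rangle\le m\ \ \forall j\},\qquad f_0(x)=\max_{g\in K}\big(\langle g,x\rangle-|g|^2/2\big).$$

The function $f_0$ is convex, and $\nabla f_0(x)=P_K(x)=P_K(P_Wx)$.

If $P_Wx\notin K$, some constraint is active at $g=\nabla f_0(x)$. For that index, (5.2) gives $\langle h_j,g\rangle=\langle k_j,g\rangle=m$. By Hölder's inequality,

$$\|\nabla f_0(x)\|_p\ge m/b_q\qquad\text{whenever }P_Wx\notin K. \tag{5.3}$$

*Step 3: a closed path in $W\setminus K$.* Put

$$c_j=\frac{w_j+w_{j+1}}{1+\gamma},\qquad d_j=w_{j+1}-c_j=\frac{\gamma w_{j+1}-w_j}{1+\gamma}.$$

The inner products of $c_j$ with $w_j,w_{j+1},w_{j+2}$ are $m,m,0$. Thus $c_j\in K$, and also $w_j\in K$. Let $z(t)$ follow the closed polygon made of the pieces

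$$(2/\gamma)w_j\ \to\ 2w_{j+1}\ \to\ (2/\gamma)w_{j+1},\qquad j=1,\dots,6.$$

On the $j$-th piece, $\langle w_{j+1},z\rangle\ge2m$, so $z\notin K$. Fix a small $\kappa>0$. We choose the speed, together with a vector $\xi(t)$, so that

$$\dot z=P_W\xi-P_Kz,\qquad\|\xi\|_p\le b_p+C\kappa, \tag{5.4}$$

where $C$ does not depend on $\kappa$.

The first segment of the $j$-th piece has direction $d_j$. On it, $z=\alpha w_j+\beta w_{j+1}$ with $\alpha,\beta\ge0$. Let $l\in\{j,j+1\}$ index the larger coefficient, and let

$$\theta=\min\{1,(1+\gamma)\alpha,(1+\gamma)\beta\}.$$

We claim that $P_Kz$ is the point $g=(1-\theta)w_l+\theta c_j\in K$. If $\theta=1$, then $z-g$ is a nonnegative combination of $w_j$ and $w_{j+1}$, and both constraints are active at $g$. If $\theta<1$, then $z-g$ is a multiple of $w_l$. The multiple is positive because $\langle w_l,z\rangle\ge2m$ and $\langle w_l,g\rangle=m$. In both cases $z-g\in N_K(g)$, which proves the claim.

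On this segment, (5.4) therefore holds with

$$\dot z=(\theta+\kappa)d_j,\qquad\xi=(1-\theta)a_l+\theta a_{j+1}+\kappa d_j.$$

On the second segment $P_Kz=w_{j+1}$, and (5.4) holds with

$$\dot z=\kappa w_{j+1},\qquad\xi=a_{j+1}+\kappa w_{j+1}.$$

*Step 4: the cycle.* The speed is bounded away from zero, so the polygon is traversed in finite time. Advancing by three pieces changes the signs of $z$ and $\xi$. Hence $\xi$ has mean zero over a period, and

$$x(t)=z(t)+\int_0^t(\xi-P_W\xi)$$

is periodic. By (5.4), $-\nabla f_0(x)-\dot x=-\xi$.

Since $\lambda<m/(b_pb_q)$, we can choose $\kappa,\sigma>0$ with

$$\sigma(b_p+C\kappa)<1,\qquad\sigma m/b_q>\lambda.$$

By (5.3) and (5.4), $t\mapsto x(\sigma t)$ is a cycle of $\sigma f_0$ avoiding $\lambda E$. Mollify $\sigma f_0$ on a small scale and add a small positive multiple of $|x|^2$. The resulting function has the required regularity, and the same curve is still a cycle avoiding $\lambda E$. ∎

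For other $n\ge4$, the construction applies in the first $4\lfloor n/4\rfloor$ coordinates, with a quadratic added in the others. For the cube, the optimal factor on smooth strongly convex problems therefore lies between $(1+\sqrt{n-3})/2$ and $(1+\sqrt n)/2$.

One could try to reduce the loss by changing the metric. Given a symmetric positive definite matrix $M$, replace $g_i+\delta_i$ in (1.2) by $M(g_i+\delta_i)$, and project in the norm $|M^{-1/2}\cdot|$.

**Corollary 5.1** *Let $n\ge3$ and $E=[-1,1]^n$. For any fixed $M$, the set $\lambda E$ is not unavoidable for the preconditioned method if $0<\lambda<(1+\sqrt n)/2$.*

**Proof.** The substitution $x=M^{1/2}\tilde x$ gives (1.2), with errors and residuals multiplied by $M^{1/2}$. By Corollary 3.1, the optimal factor is

$$\tfrac12\max\{\langle y,e\rangle+|M^{-1/2}y|\,|M^{1/2}e|\ \mid\ \|y\|_1\le1,\ \|e\|_\infty\le1\}.$$

By averaging, some sign vector $e$ has $\langle e,Me\rangle\ge\operatorname{tr}M$. Some signed coordinate vector $y$ has $\langle y,M^{-1}y\rangle\ge\operatorname{tr}(M^{-1})/n$ and $\langle y,e\rangle=1$. The result follows from $\operatorname{tr}(M)\operatorname{tr}(M^{-1})\ge n^2$. ∎

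## 6 Concluding Remarks

The absence of error amplification found in [12] holds for Euclidean balls and for no other convex body. For $n\ge3$, Theorem 3.1 gives every guarantee of the same kind for any other shape. Method (1.2) is a special case of the parallel and momentum algorithms of [12], so our counterexamples also limit any theorem about those families.

Our lower bounds concern worst-case errors in $E$. We do not claim that a particular rounding rule, or the error function of a particular neural network, produces these cycles.

Two questions remain open. The first is the classification of unavoidable sets in the plane, where Step 3 of the proof of Theorem 3.1 is unavailable. The second is the exact factor on convex problems for a general norm. Theorem 5.1 settles it for $\ell_1$ and $\ell_\infty$ when $4$ divides $n$, and to within $1/2$ for every $\ell_p$ in those dimensions.
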